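\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Larger Blocks Can Slow Down Kaczmarz and Gauss-Seidel\\ Algorithms with Volume Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
With volume sampling, the block Kaczmarz and Gauss-Seidel algorithms obey a spectral convergence bound that improves with the block size. We show that the actual convergence need not improve with it. Given any $m$ positive numbers, we construct a (large) system whose almost sure rates at block sizes $1,\dots,m$ are proportional to these numbers, up to an arbitrarily small relative error. For the $p$-th moment of the error with $p\le1$, we prove that the worst-case speedup from block size $n$ to $m>n$ is exactly $pm/(2n)$. The moment rate is monotone on all systems when $p$ is an even integer, and for no $p<2$. For $p\ge2$ the worst-case speedup is of order $\max\{1,m/(pn)\}$, whereas Gauss-Seidel with uniform sampling always gains the full factor $m/n$ for even $p$.
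\end{abstract}

\section{Introduction}

The block size is the main tuning parameter of randomized projection methods for a consistent linear system $Ax=b$. A larger block makes each iteration more expensive, and one expects fewer iterations in return. Choosing it well requires knowing how the rate of convergence depends on it.

For single rows or coordinates sampled by squared length, the rate is bounded in terms of the spectrum of $A$ \cite{SV,LL}. Entezari, Banerjee and Kalantari \cite{EBK} extended this to blocks of size $n$ sampled by squared volume, by computing the expected projector exactly. Related bounds for determinantal sampling appear in \cite{RK,MDK,DY,XXZ}. The authors of \cite{EBK} conclude that rates improve monotonically with $n$, and they contrast this with uniform sampling, as used in SGD. Their conclusion concerns a bound on the mean squared error. We ask how far it extends to the true rates: those of individual runs and those of the moments of the error.

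For individual runs it does not extend at all. The almost sure rates at block sizes $1,\dots,m$ can exceed the spectral bound by any prescribed factors, to any accuracy, while the bound itself grows almost linearly. For instance, each additional row can roughly halve the progress per iteration. The statement is modeled on the theorem of Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS} on convergence curves of GMRES.

For moments, the mean square turns out to be the lowest moment that is always monotone. For $p<2$, one additional row can reduce the rate of the $p$-th moment to nearly $p/2$ times its value, and this constant is sharp. For high moments, volume sampling can gain almost nothing from much larger blocks. Gauss-Seidel with uniformly sampled, exactly solved blocks has no such defect.

The closest earlier examples that we know concern deterministic schedules. Merging particular blocks can slow the cyclic Gaussian Gibbs sampler, and hence cyclic Gauss-Seidel \cite{RS}, and extra updates can delay the mixing of spin systems \cite{Hol}. In our setting the blocks cannot be chosen adversarially. Their distribution is dictated by the matrix, and the spectral bound is forced to improve at least linearly.

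\section{Randomized Block Projections}\label{sec:setup}

Let $B\in\R^{M\times N}$ have rank $N$. For a set $S$ of rows, called a block, let $P_S$ be the orthogonal projector onto their span and let $R_S=I-P_S$. Given i.i.d.\ blocks $S_1,S_2,\dots$ of size $n<N$, the error after $k$ iterations is
\[
z_k=Z_kz_0,\qquad Z_k=R_{S_k}\cdots R_{S_1}.
\]
For Kaczmarz, $B=A$ and $z_k=x_k-x_\star$. For Gauss-Seidel with $A$ positive definite, $B$ is any square matrix with $BB^T=A$, and $z_k=B^T(x_k-x_\star)$. All our examples are square, so they apply to both algorithms. Norms are Euclidean or operator norms, $[n]=\{1,\dots,n\}$, the $\ee_i$ are coordinate vectors, and $e_n$ is the $n$-th elementary symmetric polynomial.

\subsection{Convergence Rates}

The \emph{almost sure rate} and, for $p>0$, the \emph{$p$-th moment rate} are
\[
\gamma_n=-\lim_{k\to\infty}\frac1k\log\norm{Z_k},\qquad
r_n(p)=-\lim_{k\to\infty}\frac1k\log\E\norm{Z_k}^p .
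\]
Larger values mean faster convergence. By the subadditive ergodic theorem \cite{Kin}, the first limit exists almost surely and equals $-\lim k^{-1}\E\log\norm{Z_k}$. By submultiplicativity, $r_n(p)=\sup_k(-k^{-1}\log\E\norm{Z_k}^p)$. Almost sure convergence of the Kaczmarz algorithm was studied in \cite{CP}, its exact mean squared error in \cite{AWL}, and higher moments in \cite{ACHLR}.

The exponent $p$ balances accuracy against confidence. The least $k$ with $\Pr(\norm{Z_k}>\eps)\le\eps^p$ lies between $1-o(1)$ and $2+o(1)$ times $p\log(1/\eps)/r_n(p)$ as $\eps\to0$. The lower bound holds because $\E\norm{Z_k}^p\le2\eps^p$ for such $k$, and the upper bound is Markov's inequality. Thus twelve digits with probability $0.999$ corresponds to $p=1/4$.

Let $\tau_n=\lambda_{\min}(\E P_S)$ be the spectral gap, and put $g_n=-\log(1-\tau_n)$. The standard estimates \cite{GR} are $\E\norm{z_k}^2\le e^{-kg_n}\norm{z_0}^2$ and $\norm{\E Z_k}=e^{-kg_n}$. They give $r_n(1)\le g_n\le r_n(2)$. The function $r_n(p)$ is nondecreasing since $\norm{Z_k}\le1$, and concave by H\"older's inequality. By Jensen's inequality, $r_n(p)/p$ is nonincreasing and at most $\gamma_n$. Hence
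\begin{equation}\label{eq:basic}
\min\{1,p/2\}\,g_n\le r_n(p)\le\max\{1,p\}\,g_n,\qquad r_n(p)\le p\gamma_n,\qquad \gamma_n\ge g_n/2 .
\end{equation}

\subsection{Volume Sampling}

Volume sampling draws $S$ with probability proportional to $\det(B_SB_S^T)$, where $B_S$ consists of the rows in $S$. It is assumed throughout unless we say otherwise. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $B^TB$, and let $\lambda_{-i}$ omit $\lambda_i$. By \cite[Theorem 1 and Corollary 2]{EBK}, the eigenvalues of $\E P_S$ are $\lambda_ie_{n-1}(\lambda_{-i})/e_n(\lambda)$. Therefore
\begin{equation}\label{eq:gap}
e^{g_n}-1=\lambda_N\,\frac{e_{n-1}(\lambda_{-N})}{e_n(\lambda_{-N})}.
\end{equation}

\begin{lemma}\label{lem:linear}
Let $y_1,\dots,y_{N-1}>0$. If $\kappa_n=\frac{N-n}{n}(e^{y_n}-1)$ is nondecreasing and at most $1$, then $y_n/n$ is nondecreasing. In particular, $g_n/n$ is nondecreasing.
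\end{lemma}
\begin{proof}
With $x=n/N$ we have $y_n/x=\sum_{j\ge1}(1-(1-\kappa_n)^j)x^{j-1}/j$, which is nondecreasing in both $\kappa_n$ and $x$. For $y_n=g_n$, monotonicity of $\kappa_n$ is Newton's inequality applied to \eqref{eq:gap}, and $\kappa_n\le1$ because $\tau_n\le\operatorname{Tr}(\E P_S)/N=n/N$.
\end{proof}

\section{Results}

We show that the spectral bound $\gamma_\ell\ge g_\ell/2$ is essentially the only restriction on the ratios $\gamma_\ell/g_\ell$. For any $a_1,\dots,a_m\ge1$, Theorem~\ref{thm:any} gives a square matrix of sufficiently large order with
\[
g_\ell\approx\ell g_1,\qquad \gamma_\ell\approx a_\ell\,g_\ell/2\qquad(1\le\ell\le m),
\]
where the relative errors are as small as we wish. Taking $a_\ell$ proportional to $b_\ell/\ell$ makes $(\gamma_1,\dots,\gamma_m)$ nearly proportional to any given positive vector $(b_1,\dots,b_m)$.

For moments, define the \emph{guaranteed speedup} from block size $n$ to $m>n$ by
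\[
s_p(n,m)=\inf_B\ r_m(p)/r_n(p),
\]
where $B$ ranges over invertible square matrices of all orders $N>m$. Theorem~\ref{thm:speedup} shows that
\[
s_p(n,m)=\frac{pm}{2n}\ \ (p\le1),\qquad
\inf_{n<m}s_p(n,m)=\frac p2\ \ (p\le2),\qquad
s_p(n,m)\asymp\max\Big\{1,\frac m{pn}\Big\}\ \ (p\ge2),
\]
with absolute constants in the last relation. The same holds if rectangular matrices are allowed. So one more row can nearly halve the rate of the mean error, although it never lowers the rate of the mean squared error.

For uniform sampling, square matrices and even $p$, the guaranteed speedup is exactly $m/n$ (Theorem~\ref{thm:even}). Here each sampling rule is compared with itself at two block sizes. We make no claim about which rule is faster on a given matrix.

The main construction rests on one effect. Suppose that each of $d$ coordinates of the error is erased at rate $1$. After a time of order $\log d$ the error is gone. Now add occasional partial projections along a second basis whose vectors are spread over all coordinates. These never increase the norm, but they refill the erased coordinates. For large $d$ the squared norm then follows its mean, about $e^{-t}$, and the run is as slow as the spectral bound allows. We arrange for the second basis to act in this way only once the block reaches a chosen size.

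\section{Projections With Short Rows}

We first reduce a family of matrices to a continuous-time process. We then design a process that is slow at exactly one block size, and finally take direct sums.

\subsection{A Poisson Limit}

Fix $\beta_1,\dots,\beta_L>0$, a matrix $U\in\R^{J\times L}$ with rows $u_i$, and an invertible $C\in\R^{J\times J}$ with rows $c_i$. For small $\eta>0$ let
\[
B_\eta=\begin{pmatrix}\operatorname{diag}(\sqrt{\beta_j})&0\\ \eta U&\eta C\end{pmatrix}.
\]
Call the first $L$ rows \emph{long} and the others \emph{short}. Let $W=\R^J$ be the span of the last $J$ coordinates and $\Pi$ the orthogonal projector onto $W$. The projectors $R_S$ do not depend on $\eta$ or $\beta$.

Fix a block size $\ell\le L$. For $i\in[J]$ and $T\subset[L]$ with $|T|=\ell-1$, put
\[
h_\ell=\eta^2\,\frac{e_{\ell-1}(\beta)}{e_\ell(\beta)},\qquad
\pi(T)=\frac{\prod_{j\in T}\beta_j}{e_{\ell-1}(\beta)},\qquad
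\omega_{iT}=\frac{\norm{c_i}^2}{\norm{c_i}^2+\sum_{j\notin T}U_{ij}^2}.
\]
To each pair $(i,T)$ attach an independent Poisson process of rate $\pi(T)\norm{c_i}^2/\omega_{iT}$. At each of its points, apply to $W$ the map
\[
I-\omega_{iT}\,c_ic_i^T/\norm{c_i}^2 ,
\]
which we call a \emph{kick} of \emph{strength} $\omega_{iT}$. Let $Y_t$ be the ordered product of the kicks up to time $t$, and define
\[
\rho_\ell(p)=-\lim_{t\to\infty}\frac1t\log\E\norm{Y_t}^p=\sup_{t>0}\Big(-\frac1t\log\E\norm{Y_t}^p\Big),\qquad
\Gamma_\ell(t)=\frac1t\sup_{z\in W,\ \norm z=1}\E\big[-\log\norm{Y_tz}\big].
\]
As before, $\rho_\ell(p)/p$ is nonincreasing. A kick of strength $\omega$ lowers $\norm z^2$ by at least $\omega\ip{c_i}z^2/\norm{c_i}^2$. Summing against the rates gives $\rho_\ell(2)\ge\lambda_{\min}(C^TC)$.

Expanding over the list of kicks and using dominated convergence shows that $\E\norm{Y_t}^p$ is continuous in $(U,C)$. Likewise $\Gamma_\ell(t)$ is continuous wherever all strengths are below $1$. So strict lower bounds on $\rho_\ell(p)$ survive small perturbations, and so do strict upper bounds on $\Gamma_\ell(t)$ at such points.

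\begin{lemma}[Reduction]\label{lem:reduce}
As $\eta\to0$, the rates of $B_\eta$ satisfy the following.
\begin{enumerate}
\item[(a)] $g_\ell/h_\ell\to\lambda_{\min}(C^TC)$.
\item[(b)] $\liminf r_\ell(p)/h_\ell\ge\rho_\ell(p)$ for every $p>0$.
\item[(c)] Let $W_0\ne\{0\}$ be a subspace of $W$ and let $\Delta\ge1$. Suppose that for every product $Z$ of projectors $R_S$ with $|S|=\ell$,
\begin{equation}\label{eq:nondeg}
\Pi Zz\in W_0\quad\text{and}\quad\norm{\Pi Zz}\ge\Delta^{-j}\norm z\qquad(z\in W_0),
\end{equation}
where $j$ counts the factors whose block contains a short row. Then $\limsup\gamma_\ell/h_\ell\le\Gamma_\ell(t)$ for every $t>0$, and the supremum in $\Gamma_\ell(t)$ may be restricted to $W_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The eigenvalues of $B_\eta^TB_\eta$ tend to $\beta_1,\dots,\beta_L$ and $J$ zeros. Also $\eta B_\eta^{-1}\to0\oplus C^{-1}$, so $\lambda_N/\eta^2\to\lambda_{\min}(C^TC)$. Now use \eqref{eq:gap}.

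(b) The squared volumes sum to $e_\ell(\beta)+O(\eta^2)$. The block consisting of the short row $i$ and the long rows $T$ has squared volume $\eta^2\prod_{j\in T}\beta_j\cdot\norm{c_i}^2/\omega_{iT}$. Its probability is thus $(1+o(1))h_\ell$ times the rate of the kick $(i,T)$. For this block, $\Pi R_S\Pi$ acts on $W$ as exactly that kick. Blocks with two or more short rows have total probability $O(\eta^4)$.

Fix $t$ and take $k=\lceil t/h_\ell\rceil$ steps. By the Poisson approximation to the binomial distribution, the ordered list of blocks containing a short row converges in total variation to the list of kicks in $[0,t]$. The gaps before, between and after these blocks tend to infinity in probability. A block of long rows simply sets its own coordinates to zero. So with probability $1-o(1)$, the product over every gap equals $\Pi$. Hence there is a coupling with
\[
\Pr(Z_k\ne0\oplus Y_t)\to0 .
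\]
It follows that $r_\ell(p)\ge-k^{-1}\log\E\norm{Z_k}^p=-k^{-1}\log(\E\norm{Y_t}^p+o(1))$. Divide by $h_\ell$, let $\eta\to0$, and take the supremum over $t$.

(c) After the $k$ steps, keep drawing blocks in groups of $L$ until some group contains no short row and covers all long rows. Call the whole stretch an epoch, and let $X$ be its product. Then $X=\Pi X$, so $X$ maps $W_0$ to itself.

Each group succeeds with probability bounded away from zero as $\eta\to0$. So the number $j$ of blocks with a short row in an epoch has bounded second moment. Moreover, the extra steps contain such a block with probability $o(1)$, so $\Pr(X\ne0\oplus Y_t)\to0$. For unit $z\in W_0$, \eqref{eq:nondeg} and the Cauchy--Schwarz inequality give
\[
\E[-\log\norm{Xz}]\le\E[-\log\norm{Y_tz}]+\log\Delta\cdot\big(\E[j^2]\Pr(X\ne0\oplus Y_t)\big)^{1/2}\le t\Gamma_\ell(t)+o(1),
\]
uniformly in $z$. Successive epochs are i.i.d., each has at least $k$ steps, and norms never increase. Hence $\E[-\log\norm{Z_{ik}}]\le i(t\Gamma_\ell(t)+o(1))$ for all $i$, with the same $o(1)$. Divide by $ik$ and let $i\to\infty$.
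\end{proof}

Condition \eqref{eq:nondeg} is needed because a single vanishing product, however unlikely, makes $\gamma_\ell$ infinite. An arithmetic perturbation ensures it.

\begin{lemma}\label{lem:arith}
Every pair $(U,C)$ is a limit of pairs for which \eqref{eq:nondeg} holds with $W_0=W$ and some $\Delta$, for all products of projectors $R_S$ with $|S|\le L$.
\end{lemma}
\begin{proof}
We may take $\eta=\beta_j=1$. Perturb $U$ to a rational matrix such that any $L$ rows of $F=\binom IU$ are independent. Choose a prime $q$ that divides no denominator of $U$ and no numerator of a determinant $\det(F_SF_S^T)$ with $|S|\le L$. Perturb the entries of $C$ to rationals $qa/b$ with $q\nmid b$, which are dense in $\R$.

Modulo $q$ we have $B_S\equiv(F_S\ \,0)$, and $B_SB_S^T$ is invertible. So $R_S=I-B_S^T(B_SB_S^T)^{-1}B_S$ reduces to a block diagonal matrix that is the identity on $W$. The compression $X$ of any product $Z$ to $W$ therefore satisfies $X\equiv I$, and $\det X\ne0$.

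Let $\Delta_0$ be a common denominator of all the $R_S$. Blocks without short rows have integer projectors, so $\Delta_0^jX$ is an integer matrix and $|\det X|\ge\Delta_0^{-jJ}$. All singular values of $X$ are at most $1$, so the smallest is at least $|\det X|$. Take $\Delta=\Delta_0^J$.
\end{proof}

\subsection{A Terminating Sequence}

The next lemma gives a nearly diagonal, irreducible $4\times4$ system that Gauss-Seidel solves exactly in fifteen updates.

\begin{lemma}\label{lem:cell}
Arbitrarily close to $\ee_1,\dots,\ee_4$ there is a basis of unit vectors $f_1,\dots,f_4$ of $\R^4$ such that
\[
f_4=\ee_4,\qquad f_2,f_3\perp\ee_1,\qquad \ip{f_\alpha}{\ee_4}\ne0\quad(\alpha=1,2,3),
\]
and such that applying the projectors $I-f_\alpha f_\alpha^T$ in the order
\[
\alpha=1,2,3,4,\quad1,2,3,1,4,\quad1,2,3,4,\quad1,2
\]
gives the zero map.
\end{lemma}
\begin{proof}
For $b>7$ define $\delta>0$ by $2\delta(4b^2+b+1)=b-7$, and let
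\[
G=\begin{pmatrix}
1&0&-(1+b)&-1\\
0&1&-(1-b)&-1\\
-(1+b)&-(1-b)&2(1+b^2)/\delta&-2b^2\\
-1&-1&-2b^2&2(1+b^2\delta)/\delta
\end{pmatrix}.
\]
As $b\downarrow7$ we have $\delta\to0$, and $G$ scaled to unit diagonal tends to $I$. The Cholesky factorization of the scaled matrix, in the order $4,3,2,1$, writes it as the Gram matrix of unit vectors $f_\alpha\in\operatorname{span}(\ee_\alpha,\dots,\ee_4)$ with $f_\alpha\to\ee_\alpha$. These have the first three properties.

After a change of variables, the four projectors are the Gauss-Seidel updates for $Gx=0$:
\begin{align*}
x_1&\leftarrow(1+b)x_3+x_4,&
x_3&\leftarrow\delta\,\frac{(1+b)x_1+(1-b)x_2+2b^2x_4}{2(1+b^2)},\\
x_2&\leftarrow(1-b)x_3+x_4,&
x_4&\leftarrow\delta\,\frac{x_1+x_2+2b^2x_3}{2(1+b^2\delta)}.
\end{align*}
The updates $1,2,3,4$ replace both $x_3$ and $x_4$ by $\delta(x_3+x_4)$. By linearity we may continue from $x_3=x_4=1$. The updates $1,2,3,1$ give $x_2=2-b$, $x_3=2\delta$ and $x_1=1+2\delta(1+b)$. Then
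\[
x_1+x_2+2b^2x_3=3-b+2\delta(2b^2+b+1)=-4(1+b^2\delta),
\]
so update $4$ gives $x_4=-2\delta=-x_3$. The next four updates make $x_3=x_4=0$, and the last two make $x_1=x_2=0$.
\end{proof}

\subsection{One Slow Block Size}

In the rest of this section all $\beta_j=1$. Then $\pi$ is uniform and $h_\ell=\eta^2\ell/(L-\ell+1)$.

\begin{lemma}\label{lem:slow}
Let $1\le n\le L$, $0<p\le1$ and $0<\eps<1$. There is a pair $(U,C)$, with $U$ zero outside its first $n$ columns and $1-\eps<\lambda_{\min}(C^TC)\le1$, such that:
\begin{enumerate}
\item[(i)] for $\ell<n$, $\rho_\ell(p)>1-\eps$;
\item[(ii)] for $\ell=n$, all strengths are below $1$, and $\Gamma_n(t)<(1+\eps)/2$ for some $t$;
\item[(iii)] for $n<\ell\le L$, $\Pr(Y_1=0)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $d$ be a power of two, and let $\phi_1,\dots,\phi_d$ be an orthonormal basis of $\R^d$ with entries $\pm d^{-1/2}$. Put $W=\R^d\otimes\R^4$. We view $z\in W$ as $d$ \emph{cells} $v_1,\dots,v_d\in\R^4$, and write $x_i$ and $y_i$ for the first and last coordinates of $v_i$. Let $w=1/p$, $0<\zeta\le1$ and $K\ge1$, and take $f_\alpha$ from Lemma~\ref{lem:cell}. The $4d$ short rows are of two kinds:
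\begin{align*}
\text{local:}&& c&=\ee_i\otimes f_\alpha,& u&=\zeta(\ee_1+\dots+\ee_n)&&(i\in[d],\ \alpha\in[3]),\\
\text{mixing:}&& c&=\sqrt w\,\phi_j\otimes\ee_4,& u&=\sqrt w\,(K\ee_1+\dots+K\ee_{n-1}+\ee_n)&&(j\in[d]).
\end{align*}
Then $C^TC=I_d\otimes(\sum_{\alpha\le3}f_\alpha f_\alpha^T+wE)$, where $E=\ee_4\ee_4^T$. Its smallest eigenvalue exceeds $1-\eps$ when the $f_\alpha$ are close to the $\ee_\alpha$. It is at most $1$ because $C$ is square and has a unit row. The strength $\omega_T$ of a mixing kick does not depend on $j$. Put $\bar\omega=\sum_T\pi(T)\omega_T$.

Let $V_s$ be the random $4\times4$ matrix obtained by applying the local kicks of one cell during $[0,s]$ and following the flow $\dot v=-wEv$ between them. Its law depends on $\ell$, but not on $d$ or $K$. In the limiting case $f_\alpha=\ee_\alpha$, $\zeta=0$, each of the first three coordinates is erased at rate $1$ and the last decays as $e^{-s/p}$. In that case $\E\norm{V_s}^p\le4e^{-s}$. Choose $s_0$ with $4e^{-s_0}<e^{-(1-\eps/2)s_0}$. By continuity we can fix the $f_\alpha$ and $\zeta>0$ so that the eigenvalue bound holds and
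\begin{equation}\label{eq:cell}
n\zeta^2<\eps/2,\qquad \E\norm{V_{s_0}}^p\le e^{-(1-\eps/2)s_0}\quad\text{for all }\ell\le L .
\end{equation}
We will choose $d$ so that (ii) holds for every $K\ge1$, and then choose $K$ so that (i) holds.

\medskip\noindent\emph{Proof of (iii).} If $\ell>n$, some $T$ contains $[n]$, so every short row has a kick of strength $1$. For $\alpha\le3$, one such kick from each row $\ee_i\otimes f_\alpha$ produces $I_d\otimes(I-f_\alpha f_\alpha^T)$. The $d$ mixing rows do the same for $\alpha=4$. By Lemma~\ref{lem:cell}, some list of $15d$ kicks has product zero, and it occurs in $[0,1]$ with positive probability.

\medskip\noindent\emph{Proof of (ii).} Let $\ell=n$. Every $T$ misses an element of $[n]$, so all strengths are at most $\omega_*=1/(1+\zeta^2)$. The set $T=[n-1]$ shows that $\bar\omega\ge\frac12\binom L{n-1}^{-1}$. Fix a unit vector $z\in W$, and put $z(s)=Y_sz$ and $\xi_s=-\log\norm{z(s)}^2$. The positive constants $C_1,C_2,\theta_1,\theta$ below do not depend on $d$, $K$ or $z$.

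\emph{Step 1: a crude bound.} A kick of strength $\omega$ at angle $\psi$ to the current vector increases $\xi$ by
\[
-\log\big(1-\omega(2-\omega)\cos^2\psi\big)\le2\omega\cos^2\psi/(1-\omega_*)^2 .
\]
The sum of $\omega\cos^2\psi$ over all kicks, weighted by their rates, is at most $\norm C^2\le3+w$. So both the jumps of $\xi$ and its mean rate of increase are at most $C_1=2(3+w)/(1-\omega_*)^2$. Consequently
\begin{equation}\label{eq:crude}
\E\xi_s\le C_1s,\qquad\E\xi_s^2\le C_1^2(s^2+s).
\end{equation}

\emph{Step 2: the error spreads in unit time.} We claim that for some $\theta\in(0,1)$,
\begin{equation}\label{eq:spread}
\Pr\big(x_i(1)^2\ge\theta/d\text{ for at least }\theta d\text{ indices }i\big)\ge\theta .
\end{equation}
The mixing kick $(j,T)$ adds $D=-\omega_T(\phi_j)_i\ip{\phi_j}y$ to $y_i$. Summing over all mixing kicks,
\begin{equation}\label{eq:increments}
\sum\text{rate}\cdot D=-wy_i,\qquad\sum\text{rate}\cdot D^2=w\bar\omega\norm y^2/d,\qquad D^2\le1/d .
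\end{equation}
Let $\Sigma_i(s)=\E[v_i(s)v_i(s)^T]$. By \eqref{eq:increments}, the mixing kicks contribute
\[
-w(E\Sigma_i+\Sigma_iE)+(w\bar\omega/d)\,\E\norm y^2\,E
\]
to $\Sigma_i'$. The first term, together with the local kicks, generates the evolution $\Sigma\mapsto\E[V_s\Sigma V_s^T]$. Variation of constants gives
\begin{equation}\label{eq:duhamel}
\Sigma_i(s)=\E[V_sv_i(0)v_i(0)^TV_s^T]+\frac{w\bar\omega}d\int_0^s\E\norm{y(s')}^2\ \E[V_{s-s'}EV_{s-s'}^T]\,ds' .
\end{equation}

For $s>0$ the number $\mu(s)=\lambda_{\min}(\E[V_sEV_s^T])$ is positive. Indeed, suppose that $v\perp V_s\ee_4$ almost surely. The event of no kick gives $v\perp\ee_4$. The event of a single kick along $f_\alpha$ then gives $\ip v{f_\alpha}\ip{f_\alpha}{\ee_4}=0$. So $v$ is orthogonal to a basis, and $v=0$.

All factors of $V_s$ are symmetric, so by time reversal $V_s^T$ has the same law as $V_s$. Summing the first term of \eqref{eq:duhamel} over $i$ therefore gives $\E\norm{y(s)}^2\ge\mu(s)$. Inserting this in the second term gives, for every $i$,
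\[
\E x_i(1)^2\ge\frac{w\bar\omega}d\int_0^1\mu(s)\mu(1-s)\,ds\ge\frac{\theta_1}d .
\]

At least $d/2$ cells have $\norm{v_i(0)}^2\le2/d$. Consider one of them. Local kicks do not increase $\norm{v_i}$. A mixing kick increases $\norm{v_i}^2$ by $2y_iD+D^2$, and it increases $\norm{v_i}^4$ by at most $4\norm{v_i}^2y_iD+10\norm{v_i}^2D^2+2D^4$. By \eqref{eq:increments},
\[
\big(\E\norm{v_i}^2\big)'\le\frac wd,\qquad\big(\E\norm{v_i}^4\big)'\le\frac{10w}d\,\E\norm{v_i}^2+\frac{2w}{d^2}.
\]
Thus $\E x_i(1)^4\le C_2/d^2$. The Paley--Zygmund inequality yields $\Pr(x_i(1)^2\ge\theta_1/(2d))\ge\theta_1^2/(4C_2)$. The fraction of all indices with $x_i(1)^2\ge\theta_1/(2d)$ therefore has mean at least $\theta_1^2/(8C_2)$. A variable in $[0,1]$ with mean at least $2\theta$ is at least $\theta$ with probability at least $\theta$. This proves \eqref{eq:spread} with $\theta=\min\{\theta_1/2,\theta_1^2/(16C_2)\}$.

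\emph{Step 3: a spread error decays slowly.} Let $\nu\ge1$ be the first integer time at which $x_i(\nu)^2\ge\theta\norm{z(\nu-1)}^2/d$ for at least $\theta d$ indices. By the Markov property, \eqref{eq:spread} and \eqref{eq:crude},
\[
\E\xi_\nu=\sum_{j\ge1}\E\big[1_{\{\nu\ge j\}}(\xi_j-\xi_{j-1})\big]\le C_1\E\nu\le C_1/\theta .
\]
Since $f_2,f_3,f_4\perp\ee_1$, the coordinate $x_i$ changes only at kicks of the row $\ee_i\otimes f_1$. These occur independently for different $i$, at a common rate $\sigma\le1+n\zeta^2$. By Chebyshev's inequality, given the past, at least $\frac12\theta de^{-\sigma t}$ of the large coordinates remain unchanged during $[\nu,\nu+t]$, except with probability at most $4e^{\sigma t}/(\theta d)$. When they do, $\xi_{\nu+t}-\xi_\nu\le\sigma t+\log(2/\theta^2)$. On the exceptional event we use \eqref{eq:crude} and the Cauchy--Schwarz inequality. Since $\xi$ is nondecreasing,
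\[
\E\xi_t\le\E\xi_{\nu+t}\le\frac{C_1}\theta+\sigma t+\log\frac2{\theta^2}+C_1\Big(\frac{4e^{\sigma t}(t^2+t)}{\theta d}\Big)^{1/2}.
\]
As $\sigma<1+\eps/2$, we can choose first $t$ and then $d$ so that the right side is below $(1+\eps)t$. This proves (ii) for every $K\ge1$.

\medskip\noindent\emph{Proof of (i).} Let $\ell<n$. Every $T$ now misses an element of $[n-1]$, so $\bar\omega\le K^{-2}$. The mixing kicks in an interval of length $s$ multiply each $\phi_j\otimes\ee_4$ by a scalar with mean $e^{-ws}$ and second moment $e^{-(2-\bar\omega)ws}$. As $K\to\infty$, their product thus tends in probability to $I_d\otimes e^{-wsE}$. Conditioning on the local kicks, we see that $Y_s$ tends in probability to a direct sum of $d$ copies of $V_s$. If $s$ is a multiple of $s_0$, then \eqref{eq:cell} gives
\[
\lim_{K\to\infty}\E\norm{Y_s}^p\le d\,e^{-(1-\eps/2)s}.
\]
This is below $e^{-(1-\eps)s}$ for large $s$. So (i) holds for all large $K$.
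\end{proof}

\subsection{Prescribing the Rates}

\begin{theorem}[Almost Sure Rates]\label{thm:any}
Let $a_1,\dots,a_m\ge1$ and $\eps_0>0$. There is an invertible square matrix $B$ of order greater than $m$ such that, under volume sampling,
\[
\Big|\frac{g_\ell}{\ell g_1}-1\Big|<\eps_0\quad\text{and}\quad\Big|\frac{2\gamma_\ell}{a_\ell g_\ell}-1\Big|<\eps_0\qquad(1\le\ell\le m).
\]
\end{theorem}
\begin{proof}
By appending $a_{m+1}=1$ if necessary, we may assume that $\min a_\ell=1$. Fix $L\ge m^2$ and a small $\eps$, put $p=1/\max a_\ell$, and choose $m$ disjoint groups of $m$ long rows. For each $n\le m$, take the pair from Lemma~\ref{lem:slow} and relabel the columns of $U$ so that it is supported in the $n$-th group. Multiply the pair by $\sqrt{a_n}$, which speeds up its process by the factor $a_n$. We mark the resulting objects with a superscript $(n)$.

For all sufficiently small $q>0$ and suitable times $t_\ell$,
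\begin{equation}\label{eq:open}
\frac{\rho^{(n)}_\ell(q)}q>(1-\eps)\frac{a_\ell}2,\qquad\Gamma^{(\ell)}_\ell(t_\ell)<(1+\eps)\frac{a_\ell}2\qquad(\ell,n\le m).
\end{equation}
The second inequality is (ii). For the first there are three cases.
\begin{itemize}
\item If $\ell<n$, the left side is at least $\rho_\ell^{(n)}(p)/p>(1-\eps)/p$, by (i).
\item If $\ell=n$, it is at least $\rho^{(n)}_n(2)/2>(1-\eps)a_n/2$, by the eigenvalue bound.
\item If $\ell>n$, then (iii) gives $\rho^{(n)}_\ell(q)\ge-\log\Pr(Y^{(n)}_1\ne0)>0$ for every $q$. So the left side tends to infinity as $q\to0$.
\end{itemize}
Fix such a $q$. Perturb each pair by Lemma~\ref{lem:arith}, applied within its own group of $m$ columns. Make the perturbations so small that \eqref{eq:open} still holds and that $C=\bigoplus_nC^{(n)}$ satisfies $|\lambda_{\min}(C^TC)-1|<\eps$. Stack the $U^{(n)}$ to form $U$.

For this pair $Y_t=\bigoplus_nY_t^{(n)}$, so $\rho_\ell(q)=\min_n\rho_\ell^{(n)}(q)$. Up to a permutation, $B_\eta$ is also a direct sum, with one summand for each group and an identity for the unused long rows. A projector $R_S$ acts on each summand through the rows of $S$ that belong to it. Hence \eqref{eq:nondeg} holds at block size $\ell$ with $W_0=W^{(\ell)}$. Lemma~\ref{lem:reduce} and the inequality $\gamma_\ell\ge r_\ell(q)/q$ now show that, for small $\eta$,
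\[
\Big|\frac{2\gamma_\ell}{a_\ell h_\ell}-1\Big|<\eps,\qquad\Big|\frac{g_\ell}{h_\ell}-1\Big|<\eps\qquad(\ell\le m).
\]
Finally $h_\ell/(\ell h_1)=L/(L-\ell+1)$. So it suffices to take $L$ large and $\eps$ small at the outset.
\end{proof}

\section{Moments of the Error}

\subsection{Even Moments}

For even $p$ the moment rate is given by an eigenvalue:
\begin{equation}\label{eq:tensor}
e^{-r_n(p)}=\norm{\E R_S^{\otimes p}}.
\end{equation}
This tensor lifting is known \cite{Pro,AWL,ACHLR}. To verify it, note that $\E Z_k^{\otimes p}$ is the $k$-th power of the symmetric matrix $\E R_S^{\otimes p}$. Its norm is at most $\E\norm{Z_k}^p$. Conversely, its entries include all the numbers $\E(Z_k)_{ij}^p$, and $\norm{Z_k}^p\le N^p\sum_{i,j}(Z_k)_{ij}^p$.

For $p>0$, let $\vartheta$ be the fractional part of $p/2$ and put
\[
\chi_p=1-2\vartheta(1-\vartheta)/p .
\]
Thus $\chi_p=p/2$ for $p\le2$, $\chi_p\ge3/4$ for $p\ge2$, and $\chi_p=1$ for even $p$.

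\begin{theorem}[Monotonicity]\label{thm:even}
Let $B\in\R^{M\times N}$ have rank $N$, let $1\le n<m<N$, and let $p>0$.
\begin{enumerate}
\item[(a)] Under volume sampling, $r_m(p)\ge\chi_p\,r_n(p)$.
\item[(b)] If $M=N$ and blocks are drawn uniformly, then $r_m(p)\ge\chi_p\frac mn\,r_n(p)$. For even $p$, no factor larger than $m/n$ is valid for all $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
First let $p$ be even. The matrices $F_S=R_S^{\otimes p}$ are orthogonal projectors, and $F_T\preceq F_S$ when $S\subset T$.

(a) We use two results of Borcea, Br\"and\'en and Liggett \cite[Proposition 3.5 and Theorem 4.19]{BBL}. The determinantal measure proportional to $\det(B_SB_S^T)$ on all subsets is strongly Rayleigh. For such a measure, the law conditioned on size $n+1$ stochastically dominates the law conditioned on size $n$, when both are defined. Volume samples $S$ and $T$ of sizes $n$ and $m$ can therefore be coupled with $S\subset T$. Then $\E F_T\preceq\E F_S$, and \eqref{eq:tensor} applies.

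(b) We use the averaging argument behind Hoeffding's variance inequality for U-statistics \cite{Hoe}. Let $S\subset T$ be a uniformly random nested pair of sizes $n$ and $n+1<N$. Write $\varrho_n=e^{-r_n(p)}\in(0,1)$ and $H=I-\E F_S$, so that $H\succeq(1-\varrho_n)I$. Let $v$ be a unit top eigenvector of $\E F_T$, and put $y_S=(I-F_S)H^{-1}v$. Then
\[
\E y_S=v,\qquad\E\norm{y_S-v}^2=v^TH^{-1}v-1\le\frac{\varrho_n}{1-\varrho_n}.
\]
The walk that adds a uniform element to $S$ and then deletes a uniform element has transition matrix $\frac1{n+1}\big(I+\frac1{N-n}\mathcal A\big)$. Here $\mathcal A$ is the adjacency matrix of the Johnson graph, whose second largest eigenvalue is $n(N-n)-N$ \cite{BH}. The second eigenvalue of the walk is therefore $\alpha=\frac{n(N-n-1)}{(n+1)(N-n)}$. Hence $\bar y_T=\E[y_S\mid T]$ satisfies $\E\norm{\bar y_T-v}^2\le\alpha\,\E\norm{y_S-v}^2$. Since $F_T\bar y_T=0$,
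\[
1=\big(\E\ip{(I-F_T)v}{\bar y_T}\big)^2\le(1-\varrho_{n+1})\Big(1+\frac{\alpha\varrho_n}{1-\varrho_n}\Big).
\]
Rearranged, this says that $\frac{N-n}n(e^{r_n(p)}-1)$ is nondecreasing in $n$.

A unit vector orthogonal to all rows but one is fixed by $R_S$ with probability $1-n/N$. So $\varrho_n\ge1-n/N$, the sequence above is at most $1$, and Lemma~\ref{lem:linear} applies. For $B=I$ we have $r_n(p)=-\log(1-n/N)$, which gives sharpness as $N\to\infty$.

It remains to treat general $p$. Let $\kappa=1$ in (a) and $\kappa=m/n$ in (b). For $p\le2$,
\[
r_m(p)\ge\tfrac p2\,r_m(2)\ge\tfrac p2\,\kappa\,r_n(2)\ge\tfrac p2\,\kappa\,r_n(p).
\]
For $p=2j+2\vartheta$ with an integer $j\ge1$, concavity gives
\[
r_m(p)\ge\kappa\big[(1-\vartheta)r_n(2j)+\vartheta r_n(2j+2)\big]\ge\kappa\big[(1-\vartheta)\tfrac{2j}p+\vartheta\big]r_n(p)=\kappa\chi_p\,r_n(p).\qedhere
\]
\end{proof}

For uniform sampling in Gauss-Seidel, the gap inequality $\tau_n\ge n\tau_1$ follows from a lemma of Qu, Richt\'arik, Tak\'a\v{c} and Fercoq \cite{QRTF}. Part (b) compares any two block sizes and concerns the exact rates.

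\subsection{The Guaranteed Speedup}

\begin{theorem}[Speedup Under Volume Sampling]\label{thm:speedup}
For all $1\le n<m$,
\begin{align*}
s_p(n,m)&=\frac{pm}{2n}&&(0<p\le1),\\
\max\Big\{\frac p2,\frac m{2n}\Big\}\le s_p(n,m)&\le\frac{pm}{2n}&&(1\le p\le2),\\
\max\Big\{\chi_p,\frac m{pn}\Big\}\le s_p(n,m)&\le\Big(\big(\tfrac m{pn}\big)^{1/3}+4^{1/3}\Big)^3&&(p\ge2).
\end{align*}
The lower bounds also hold for rectangular matrices of full column rank.
\end{theorem}
\begin{proof}
The lower bounds follow from \eqref{eq:basic}, Lemma~\ref{lem:linear} and Theorem~\ref{thm:even}(a).

For the upper bound $pm/(2n)$, apply Lemma~\ref{lem:slow} with slow block size $m$ and exponent $p_0=\min\{p,1\}$. Perturb the pair by Lemma~\ref{lem:arith}, preserving (i) and (ii). For small $\eta$, Lemma~\ref{lem:reduce} gives
\[
r_n(p)\ge r_n(p_0)\ge(1-\eps)h_n,\qquad r_m(p)\le p\gamma_m\le(1+\eps)\,p\,h_m/2 .
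\]
Let $\eps\to0$ and $L\to\infty$, so that $h_m/h_n\to m/n$.

For the last upper bound we use a single short row, with $C=1$. Put $x=m/(pn)$ and $b=(4/x)^{1/3}$. Take $2n$ long rows with $\beta_j=b/(2n)$ and $U_{1j}^2=p/(bn)$, and $L'>m$ further long rows with $\beta_j=1/L'$ and $U_{1j}=0$. The identity
\[
\ell e_\ell(\beta)=\sum_{|T|=\ell-1}\Big(\prod_{j\in T}\beta_j\Big)\sum_{j\notin T}\beta_j
\]
gives $h_n\ge\eta^2n/(1+b)$ and $h_m\le\eta^2m/(1-m/L')$.

At block size $n$, every $T$ misses at least $n$ of the first $2n$ rows, so every strength satisfies $\omega_T\le b/p$. Since $(1-\omega)^p\le1/(1+p\omega)$,
\[
\rho_n(p)=\sum_T\pi(T)\,\frac{1-(1-\omega_T)^p}{\omega_T}\ge\frac p{1+b}.
\]
By Lemma~\ref{lem:reduce}(b), $\liminf r_n(p)/\eta^2\ge np/(1+b)^2$.

At block size $m$, the short row is drawn with probability
\[
(1+o(1))\Big(h_m+\eta^2\sum_jU_{1j}^2\,\frac{e_{m-1}(\beta_{-j})}{e_m(\beta)}\Big)\le(1+o(1))\Big(h_m+\frac{4np\,\eta^2}{b^2}\Big),
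\]
because $\beta_je_{m-1}(\beta_{-j})\le e_m(\beta)$. Until it is drawn, $\norm{Z_k}=1$. So the right side is also an upper bound on $r_m(p)$. Letting $\eta\to0$ and then $L'\to\infty$,
\[
s_p(n,m)\le(1+b)^2\Big(x+\frac4{b^2}\Big)=x(1+b)^3=\big(x^{1/3}+4^{1/3}\big)^3.\qedhere
\]
\end{proof}

For $p<2$ the theorem gives $s_p(n,n+1)<1$ as soon as $n>p/(2-p)$, and $s_p(n,n+1)\to p/2$ as $n\to\infty$. For $p=2$ it gives $s_2(n,m)=(1+o(1))\,m/(2n)$ as $m/n\to\infty$, which is half the speedup guaranteed by uniform sampling.

\section{Conclusion}

The monotonicity of the spectral bound in \cite{EBK} extends to the exact rate of every even moment. It extends to no moment below the second, and the almost sure rate can follow any prescribed curve over the first $m$ block sizes, up to scale and an arbitrarily small relative error. A block size chosen from the spectral formula thus optimizes a valid guarantee, but individual runs can be asymptotically faster, by any factor, at another size.

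These are worst-case statements. Our matrices are very large and ill-conditioned, and the fast convergence coming from Lemma~\ref{lem:slow}(iii) relies on rare events that a short experiment would not see. We have not determined $s_p(n,m)$ exactly for $p>1$, and we do not know whether monotonicity holds for those $p>2$ that are not even integers.

\end{document}
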